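\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Boost}{\textnormal{\textsc{Boost}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\conv}{conv}

\title{Oracle-Optimal Agnostic Boosting at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic booster consumes two resources: examples, and calls to its weak learner. We determine how much of each is needed as a function of the noise level. Suppose the best in-class error is at most $L$, the target excess error is $\eps$, and a weak learner with edge $\gamma$ and small enough tolerance draws its hypotheses from a class of VC dimension $d$. Put $\kappa=L+\eps$. We show that
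\[\Theta\Big(\frac{\kappa^2}{\gamma^2\eps^2}\log\frac e\kappa\Big)\]
calls are sufficient and, in the worst case over weak learners, necessary. This answers a question of Ghai and Singh (2024). The upper bound comes from a polynomial-time booster that draws only $\widetilde O(\kappa d/\gamma^2\eps^2)$ examples, a rate that earlier boosters reached only with superpolynomially many calls. With polylogarithmically more calls, the sample size falls to the optimal $O(\kappa(d/\gamma^2+\log(1/\delta))/\eps^2)$, with no extra logarithms. The lower bound holds even for boosters with arbitrarily many examples, arbitrary relabelings and arbitrary aggregation rules.
\end{abstract}

\section{Introduction}
Statistical learning becomes gradually easier as the data become cleaner. If some member of a class $\cH$ has error at most $L$, then Empirical Risk Minimization (ERM) attains excess error $\eps$ from about $(L+\eps)\,\mathrm{VC}(\cH)/\eps^2$ examples. The realizable rate $1/\eps$ and the agnostic rate $1/\eps^2$ are the two ends of this formula. Boosting replaces ERM, which is often intractable, with repeated calls to a weak learner. We ask for the corresponding formulas for boosting, both for examples and for calls.

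\paragraph{Realizable Boosting.} The case $L=0$ is well understood. AdaBoost \cite{FS} makes $O(\log(1/\eps)/\gamma^2)$ calls to a weak learner with edge $\gamma$, and no general booster makes fewer \cite{Freund}. If the weak hypotheses lie in a class of VC dimension $d$, the optimal sample size at constant confidence is $\Theta(d/\gamma^2\eps)$ \cite{LR}.

\paragraph{Agnostic Boosting.} For arbitrary labels, Kalai and Kanade \cite{KK} gave a booster with $O(1/\gamma^2\eps^2)$ calls and $\widetilde O(d/\gamma^4\eps^4)$ examples. The main theorem of Ghai and Singh \cite{GS24} lowers the sample size to $\widetilde O(d/\gamma^3\eps^3)$, using $\widetilde O(d/\gamma^2\eps^2)$ calls. They asked whether the gap to ERM can be closed, and whether their oracle complexity can be improved or shown to be optimal. Da Cunha et al.\ \cite{dC25,dC26} then obtained the ERM-like rate $\widetilde O((L+\eps)d/\gamma^2\eps^2)$, but with a number of calls that is exponential in the sample size of either the booster or the weak learner. \emph{We show that this rate is attainable with the fewest calls that any booster can make.}

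\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|}\hline
 & Sample Complexity & Oracle Complexity\\\hline
Kalai and Kanade \cite{KK} & $\widetilde O(d/\gamma^4\eps^4)$ & $O(1/\gamma^2\eps^2)$\\\hline
Feldman \cite{Feldman} & polynomial & $O(\kappa\log(e/\kappa)/\gamma^2\eps^2)$\\\hline
Ghai and Singh \cite{GS24} & $\widetilde O(d/\gamma^3\eps^3)$ & $\widetilde O(d/\gamma^2\eps^2)$\\\hline
Ghai and Singh \cite{GS25} & $\widetilde O(d/\gamma^2\eps^2)$, plus unlabeled data & $O(1/\gamma^2\eps^2)$\\\hline
da Cunha et al.\ \cite{dC25} & $\widetilde O(\kappa d/\gamma^2\eps^2)$ & exponential in $n$\\\hline
da Cunha et al.\ \cite{dC26} & $\widetilde O(\kappa d/\gamma^2\eps^2)$ & $O(n^{m+3})$\\\hline\hline
Theorem~\ref{thm:main} & $\widetilde O(\kappa d/\gamma^2\eps^2)$ & $O(\kappa^2\log(e/\kappa)/\gamma^2\eps^2)$\\\hline
Theorem~\ref{thm:bag} & $O(\kappa d/\gamma^2\eps^2)$ & $\widetilde O(\kappa^2/\gamma^2\eps^2)$\\\hline
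Theorem~\ref{thm:lower} & any & $\Omega(\kappa^2\log(e/\kappa)/\gamma^2\eps^2)$\\\hline
\end{tabular}
\caption{Resources for excess error $\eps$ at constant confidence. Here $\kappa=L+\eps$, while $n$ and $m$ are the sample sizes of the booster and the weak learner. Only $\widetilde O$ hides logarithms. All upper bounds except \cite{dC25,dC26} need the weak learner's tolerance $\eps_0$ to be small. The second row is Theorem 3.5 of \cite{Feldman} with advantage of order $\gamma\eps/\kappa$.}
\label{tab}
\end{table}

\subsection{Contributions and technical innovations}
\textbf{Contribution 1: An Oracle-optimal Booster at the ERM Rate.} Theorem~\ref{thm:main} improves three quantities in the main theorem of \cite{GS24}; see Table~\ref{tab}. The number of calls is $O(\kappa^2\log(e/\kappa)/\gamma^2\eps^2)$. The sample size is $\widetilde O(\kappa d/\gamma^2\eps^2)$. The error due to the weak learner's tolerance $\eps_0$ is at most $2L\eps_0/\gamma$, in place of $\eps_0/\gamma$. For example, when $L=\sqrt\eps$, the dependence on $\eps$ falls from $\eps^{-2}$ calls and $\eps^{-3}$ examples to $\eps^{-1}$ calls and $\eps^{-3/2}$ examples, up to logarithms.

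The difficulty is generalization. Competing with $L$ itself, and not a multiple of it, leads to a loss with a kink, for which the usual contraction argument gains nothing from small $L$. We compare the training loss to a slightly discounted test loss. The discount earned on each active example pays for a chaining argument confined to those examples (Lemma~\ref{lem:chain}).

\textbf{Contribution 2: Removing the Logarithms from the Sample Size.} Averaging polylogarithmically many runs on random subsamples gives a sample size that is optimal up to a constant for every $L$ (Theorem~\ref{thm:bag}). The analysis splits each loss value into a small part, which averaging controls, and a large part, which Lemma~\ref{lem:chain} controls.

\textbf{Contribution 3: A Matching Lower Bound on Calls.} Theorem~\ref{thm:lower} shows that the number of calls in Theorem~\ref{thm:main} is optimal, including the logarithm. At constant noise it gives $\Omega(1/\gamma^2\eps^2)$. Independent noisy answers, which suffice in the realizable case, reveal the labels of a small tail of points, and a tail of mass $\eps$ is all that an agnostic booster needs. We use a fixed point argument to build answers that stop carrying information just before they would become useful.

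\section{Related work}
Agnostic boosting began with \cite{BLM}. We use the weak learning condition of \cite{KK}, in the form given in \cite{GS24}. Errors that are multiplicative in the optimal error appear in \cite{Gavinsky,Feldman}. The algorithms of \cite{dC25,dC26} have one advantage over ours: they reach arbitrarily small excess error whenever $\eps_0<\gamma$.

Our boosting loop is assembled from known parts. It is a logistic variant of Servedio's SmoothBoost \cite{Servedio}. Scaling the vote by the inverse edge appears in \cite{BCHM}, and rounding by a random threshold in \cite{Holenstein}. Feldman \cite{Feldman} observed that hard-core constructions of optimal density \cite{Holenstein,BHK} yield agnostic boosters, and the round count in our Lemma~\ref{lem:train} has the same form as that of \cite{BHK}. What is new in our upper bounds is that so few rounds are compatible with the optimal sample size.

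We cover votes by random sparsification, as in \cite{SFBL}. Small-loss bounds for smooth losses are due to \cite{SST}. Theorem~\ref{thm:bag} builds on the optimal agnostic PAC learner of Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. From it we take the comparison of held-out and training losses on a fixed subset of a randomly halved sample, and the final thresholding step. We also use suffix averaging \cite{ACSZ}. Bagging was shown to be optimal in the realizable case in \cite{Larsen}, and random halves of random prefixes appear in \cite{HS}.

Our lower bound extends Freund's \cite{Freund} to the agnostic case. As in \cite{KL}, the target belongs to the base class and is revealed only as a last resort. The penalty that makes answers appear in order adapts a device of Nemirovski \cite{Nem}. Additional structure can circumvent such bounds in the realizable case \cite{AGHM,PT}.

\section{Problem setting}
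Let $\D$ be a distribution over examples $z=(x,y)\in\X\times\{\pm1\}$. We take $\X$ to be countable and ignore measurability. A classifier $h$ has error $l_\D(h)=\Pr[h(x)\ne y]$ and correlation $\corr_\D(h)=1-2l_\D(h)$. Fix a reference class $\cH$ and a base class $\B$ of $\{\pm1\}$-valued functions, with $\mathrm{VC}(\B)\le d$ and $d\geq1$. For finite $\B$, recall that $\mathrm{VC}(\B)\le\log_2|\B|$.

\begin{definition}[Agnostic Weak Learner \cite{KK,GS24}]\label{def:wl}
A $\gamma$-agnostic weak learner with tolerance $\eps_0$, failure probability $\delta_0$ and sample size $m$ maps $m$ examples to some $W\in\B$, using fresh randomness on each call. For every distribution $\D'$, if the examples are IID from $\D'$, then with probability at least $1-\delta_0$,
\[\corr_{\D'}(W)\ge\gamma\sup_{h\in\cH}\corr_{\D'}(h)-\eps_0.\]
\end{definition}

Let $h^*\in\cH$ minimize the error, and put $L^*=l_\D(h^*)$. We assume $\gamma\le1$, $\eps_0\le\gamma/2$ and $L^*\le1/2$. If either of the last two conditions fails, a constant classifier already meets the guarantee of \cite{GS24}. The booster is given $\eps,\delta\in(0,1/2]$ and a bound $L\in[L^*,1/2]$. Appendix~\ref{app:main} shows how to do without this bound in the main result. Define
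\[\kappa=L+\eps,\qquad \theta=\gamma-\eps_0,\qquad L^\circ=\frac\gamma\theta L^*.\]
Then $L^\circ\le(1+2\eps_0/\gamma)L^*\le2\kappa$. In particular, a tolerance $\eps_0\le\gamma\eps/2\kappa$ gives $L^\circ\le L^*+\eps$.

\section{The algorithm and main results}
\textbf{Notations.} Write $(u)_+=\max\{u,0\}$ and $\sign(0)=1$. The ramp loss of a score $f:\X\to\mathbb R$ is
\[r_f(x,y)=\min\{1,(1-yf(x))_+/2\}.\]
For universal constants $C_1\ge10$ and $C_2\ge1$, fixed in the proofs, set
\[\alpha=\frac{\eps}{C_1\kappa},\qquad\eta=\frac{\alpha\theta^2}4,\qquad T=\Big\lceil\frac{\log(e/\kappa)}{\eta\alpha}\Big\rceil,\qquad n_0=\Big\lceil\frac{C_2\log(1/\delta)}{\alpha^2\kappa}\Big\rceil.\]
The procedure $\Select(f_1,\dots,f_N)$ draws $n_0$ fresh examples. It returns the classifier $\sign(f_j-u)$ that makes the fewest mistakes on them, over $j\in[N]$ and $u\in[-\infty,\infty]$.

\begin{algorithm}[ht]
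\caption{$\Boost(Z)$}\label{alg:boost}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a multiset $Z$ of examples. If $Z$ is empty, return the zero score.
\STATE Initialize $H_1=0$.
\FOR{$t=1$ to $T$}
\STATE Give each $z=(x,y)\in Z$ weight $w_t(z)=\phi'(u_t(z))$, where $u_t(z)=\eta\big((t-1)(1-\alpha)-yH_t(x)\big)$.
\STATE Draw $m$ IID examples from $Z$ in proportion to $w_t$, and call the weak learner to get $W_t$.
\STATE Update $H_{t+1}=H_t+W_t/\theta$.
\ENDFOR
\STATE \textbf{Output} the score $F=H_{T+1}/((1-2\alpha)T)$.
\end{algorithmic}
\end{algorithm}

\textbf{Potential function.} We use $\phi(u)=\log(1+\kappa e^u)$. The weights $\phi'$ start near $\kappa$ and never exceed one. The cap limits the influence of the mistakes of $h^*$. The low starting value makes the number of rounds depend on the relative accuracy $\alpha$ instead of on $\eps$.

\textbf{Description of the algorithm.} Algorithm~\ref{alg:boost} uses the same examples in every round. Its output lies in $\lambda\conv(\B)$, where $\lambda=1/((1-2\alpha)\theta)\le3/\gamma$. Define
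\[r_\circ(z)=\frac\gamma\theta\,\one[h^*(x)\ne y],\qquad c(z)=(1+3\alpha)r_\circ(z)+\alpha\kappa.\]
Then $\E_\D r_\circ=L^\circ$, $0\le c\le3$, and $\E_\D c\le L^\circ+7\alpha\kappa$. The next two lemmas bound the training loss and turn a score into a classifier.

\begin{lemma}\label{lem:train}
For every $Z$, with probability at least $1-T\delta_0$, the score $F=\Boost(Z)$ satisfies $\sum_{z\in Z}r_F(z)\le\sum_{z\in Z}c(z)$.
\end{lemma}

\begin{lemma}\label{lem:round}
For every score $f$ and $a\in[0,1/2)$, there is a $u$ with $l_\D(\sign(f-u))\le\E_\D(r_f-a)_+/(1-2a)$.
\end{lemma}

\subsection{Main result}
\begin{theorem}[Optimal oracle complexity]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $Z$ consist of $n\ge3$ IID examples from $\D$, where
\[n\ge\frac{C\kappa}{\eps^2}\Big(\frac{d\log^4n}{\gamma^2}+\log\frac1\delta\Big)\qquad\text{or}\qquad n\ge\frac C{\eps^2}\Big(\frac d{\gamma^2}+\log\frac1\delta\Big).\]
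Then, with probability at least $1-\delta-T\delta_0$, the classifier $\bar h=\Select(\Boost(Z))$ satisfies
\begin{equation}\label{eq:goal}
l_\D(\bar h)\le\frac{L^*}{1-\eps_0/\gamma}+\eps.
\end{equation}
The algorithm draws $n+n_0=O(n)$ examples and makes $T=O(\kappa^2\log(e/\kappa)/\gamma^2\eps^2)$ weak learner calls.
\end{theorem}

The output is a thresholded, unweighted vote of the weak hypotheses. The running time is polynomial in $n$, $m$, $T$ and the cost of running the weak learner and evaluating its hypotheses.

\subsection{Optimal sample complexity}
\begin{algorithm}[ht]
\caption{Bagged Agnostic Boosting}\label{alg:bag}
\begin{algorithmic}[1]
\STATE Set $n'=\lceil(d/\gamma^2+\log(1/\delta))/(\alpha^2\kappa)\rceil$, $n=2n'$, and $K=\lceil\log^8(n)\log(n/\delta)\rceil$.
\STATE Draw IID examples $z_1,\dots,z_n$ from $\D$.
\FOR{$k=1$ to $K$}
\STATE Pick $t$ uniformly from $\{n',\dots,n-1\}$.
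\STATE Form $Z_k$ by keeping each of $z_1,\dots,z_t$ independently with probability $1/2$.
\STATE Set $F_k=\Boost(Z_k)$.
\ENDFOR
\STATE Set $\bar f=\frac1K\sum_k\max\{-1,\min\{1,F_k\}\}$ and $h_1=\Select(F_1,\dots,F_K)$.
\STATE \textbf{Output} $\bar h=\Select(\bar f,h_1)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal sample complexity]\label{thm:bag}
With probability at least $1-\delta-KT\delta_0$, the output of Algorithm~\ref{alg:bag} satisfies \eqref{eq:goal}. The algorithm makes $KT=\widetilde O(\kappa^2/\gamma^2\eps^2)$ calls, and the number of examples it draws is
\[n+2n_0=O\Big(\frac{\kappa}{\eps^2}\Big(\frac d{\gamma^2}+\log\frac1\delta\Big)\Big).\]
\end{theorem}

This sample size is optimal up to a constant once $\gamma\le1/2$ and $d$ exceeds a constant multiple of $\log(1/\gamma)$; see Appendix~\ref{app:samples}.

\subsection{Lower bound on oracle complexity}
A \emph{black-box booster} knows $\X$ and all numerical parameters, including $d$ and $m$, but not $\cH$, $\B$ or $\D$. It receives $n$ IID examples. It may call the weak learner adaptively on any datasets, with any points and labels, and it sees each answer on all of $\X$. It may use randomness and unlimited computation, and may output any classifier.

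\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c_0>0$ for which the following holds. Let $0<\gamma\le1/2$, $0\le L\le1/2$, $0<\eps\le1/3600$ and $\eps_0,\delta_0\in(0,1)$. There are $d=\mathrm{poly}(1/\gamma,1/\eps,1/\eps_0)$ and $m=O((d+\log(1/\delta_0))/\eps_0^2)$ such that, for every $n$, the following is true on some domain of size $O(n/\eps+1/\eps^2)$. For each black-box booster that uses $n$ examples and at most
\[\frac{c_0\,\kappa^2}{\gamma^2\eps^2}\log\frac e\kappa\]
calls, there are classes $\cH,\B$ with $\mathrm{VC}(\B)\le d$, a deterministic weak learner satisfying Definition~\ref{def:wl}, and a distribution with $L^*\le L$, on which the booster has error at least $L^*+2\eps$ with probability at least $0.9$.
\end{theorem}

The tolerance $\eps_0$ may be arbitrarily small, and $n$ may be arbitrarily large relative to $d$. The bound is therefore caused neither by slack in the weak learner nor by a shortage of examples.

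\section{Sketch of the analysis}
\textbf{Generalization with a discount (Theorem~\ref{thm:main}).} Let
\[\cR=\{r_F:F\in\lambda\conv(\B)\}\cup\{r_\circ\},\qquad\Lambda=\log^4n.\]
Members of $\cR$ take values in $[0,2]$. They can overfit by about $\sqrt{d/n}/\gamma$ even when their loss is small, through tiny fluctuations on all examples. By Lemma~\ref{lem:round}, we may subtract $\alpha$ from each test loss at a total cost of $O(\alpha\kappa)$. If $s$ examples remain active, the subtraction saves about $\alpha s$, while chaining over these examples costs about $\sqrt{sd\Lambda}/\gamma$. Maximizing the difference over $s$ gives the next lemma.

\begin{lemma}\label{lem:chain}
Fix $n\ge3$, examples $z_1,\dots,z_N$ with $N\le2n$, and $a>0$. Let $\sigma\in\{\pm1\}^N$ be random, with $\Pr[\langle\sigma,v\rangle>2\|v\|_2\sqrt s]\le e^{-s}$ for all $v\in\mathbb R^N$ and $s>0$. Then, with probability at least $1-\delta'$,
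\[\sup_{r\in\cR}\Big[\sum_{\sigma_i=1}(r(z_i)-a)_+-\sum_{\sigma_i=-1}r(z_i)\Big]\le O\Big(\frac{d\Lambda/\gamma^2+\log(1/\delta')}a\Big).\]
\end{lemma}

\textbf{Removing the logarithms (Theorem~\ref{thm:bag}).} The larger discount $b=\Lambda\alpha$ would cancel the factor $\Lambda$, but a single run cannot afford it. An average of runs can. Consider the mean of $\min\{r,b\}$ over runs. Where it is below $\alpha$, discounting the average by $O(\alpha)$ discounts every run by $b$. The remaining examples form a set that does not depend on the individual run, and on a fixed set ordinary contraction loses no logarithm. Since $\min\{r,b\}\le\Lambda\alpha$, about $\Lambda^2$ runs estimate its mean to within $\alpha$.

\textbf{The lower bound (Theorem~\ref{thm:lower}).} At each point of a large domain, we draw a label $y$, a value $h$ for the target, and $T$ future answers from the following law. Property (a) lets $V_t$ answer any query formed from earlier answers. Property (c) says that all $T$ answers together are not enough.

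\begin{lemma}\label{lem:law}
Let $\gamma\le1/2$, $0<\rho\le1/600$, $0<\beta\le1$ and $T\le\log(1/\rho)/(12\gamma^2\beta^2)$. There are random signs $y,h,V_1,\dots,V_T$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[V_t-\gamma h\mid y,V_1,\dots,V_{t-1}]=0$ for every $t$;
\item $\Pr[h\ne y]\le\rho$, and $h=y$ always if $\beta=1$;
\item $\Pr[g(V_1,\dots,V_T)\ne y]\ge\Pr[h\ne y]+\beta\rho/2$ for every function $g$.
\end{enumerate}
\end{lemma}

\section{Conclusion}
The number of calls needed for agnostic boosting is governed by the relative accuracy $\eps/(L+\eps)$. Either calls or examples can be made optimal up to a constant, with the other within polylogarithmic factors. At constant noise, Theorem~\ref{thm:main} makes both optimal at once. Whether this is possible at every noise level remains open.

\appendix
\section*{Appendix}
\paragraph{Limitations.} Our boosters reweight examples. They use Definition~\ref{def:wl} as stated and do not cover weak learners that work for only one feature distribution. They take $\gamma$ and $\eps_0$ as inputs, and Algorithm~\ref{alg:bag} also takes $L$. The lower bound uses base classes of polynomial VC dimension, so it does not rule out fewer calls when $d$ is constant.

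\paragraph{Organization of the appendix.} Appendix~\ref{app:aux} proves the auxiliary lemmas. Appendices~\ref{app:main}, \ref{app:bag} and \ref{app:lower} prove the three theorems. Appendix~\ref{app:samples} shows that the sample size is tight. Constants in $O(\cdot)$ inside the proofs do not depend on $C_1$ or $C_2$. ``With high probability'' means with probability at least $1-\delta/20$. No proof uses more than twenty such events.

\section{Proof of auxiliary lemmas}\label{app:aux}
We use two standard facts. First, for fixed examples and independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:rad}
\E\sup_{r\in\cR}\Big|\sum_{i=1}^N\sigma_ir(z_i)\Big|=O(\sqrt{dN}/\gamma).
\end{equation}
Indeed, the corresponding quantity for $\B$ is $O(\sqrt{dN})$. Taking the convex hull does not change it, scaling multiplies it by $\lambda$, and the ramp is handled by the contraction inequality \cite{BBL}. The single function $r_\circ$ adds at most $2\sqrt N$.

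Second, let $X_t\in[0,3]$ be adapted to a filtration, with conditional means $m_t$. Each of the inequalities
\begin{equation}\label{eq:mart}
\sum_tX_t\le(1+\alpha)\sum_tm_t+\frac3\alpha\log\frac1{\delta'},\qquad(1-\alpha)\sum_tm_t\le\sum_tX_t+\frac3\alpha\log\frac1{\delta'}
\end{equation}
holds with probability at least $1-\delta'$. To see this, use $e^v\le1+v+v^2$ for $|v|\le1$. It shows that the conditional mean of $e^{\pm\alpha X_t/3}$ is at most $e^{\pm\alpha(1\pm\alpha)m_t/3}$. Now apply Markov's inequality to the resulting supermartingales.

\begin{proof}[Proof of Lemma~\ref{lem:train}]
Suppose that $Z$ is nonempty and all $T$ calls succeed. Sums below range over $Z$. Since $0<w_t\le1$, the weak learning condition gives
\[\sum w_t\,yW_t(x)\ge\gamma\sum w_t\,yh^*(x)-\eps_0\sum w_t\ge\theta\sum w_t-2\theta\sum r_\circ.\]
Thus $\sum w_t(1-yW_t(x)/\theta)\le2\sum r_\circ$.

The increment $v=u_{t+1}-u_t=\eta(1-\alpha-yW_t(x)/\theta)$ satisfies $|v|\le2\eta/\theta\le1$ and $v^2\le\eta\alpha$. Therefore
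\[\phi(u_{t+1})-\phi(u_t)=\log\big(1+w_t(e^v-1)\big)\le w_t(v+v^2)\le\eta w_t\big(1-yW_t(x)/\theta\big).\]
Summing over $Z$ and $t$, and using $\phi(0)\le\kappa$, gives $\sum\phi(u_{T+1})\le\kappa|Z|+2\eta T\sum r_\circ$.

In the other direction, $\phi(u)\ge(u-\log(1/\kappa))_+$ and $\log(1/\kappa)\le\eta T\alpha$. Hence
\[\phi(u_{T+1})\ge\eta T(1-2\alpha)(1-yF(x))_+\ge2\eta T(1-2\alpha)r_F.\]
As $\eta T\ge1/\alpha$, we obtain $(1-2\alpha)\sum r_F\le\sum(r_\circ+\alpha\kappa/2)$. The lemma follows from $1/(1-2\alpha)\le1+3\alpha\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Draw $u$ uniformly from $[-(1-2a),1-2a]$. The probability of a mistake on $(x,y)$ is
\[\min\Big\{1,\frac{(1-2a-yf(x))_+}{2(1-2a)}\Big\}\le\frac{(r_f(x,y)-a)_+}{1-2a}.\]
Average over $\D$, and choose a threshold that is no worse than the mean.
\end{proof}

\begin{lemma}\label{lem:select}
Suppose some threshold of one of $f_1,\dots,f_N$ has error at most $\tau$. Let $\ell=\log(2N/\delta)/n_0$. With high probability, $\Select(f_1,\dots,f_N)$ has error at most $\tau+O(\sqrt{\tau\ell}+\ell)$.
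\end{lemma}
\begin{proof}
The mistakes of $\sign(f_j-u)$ form the disjoint sets $\{y=-1,f_j\ge u\}$ and $\{y=1,f_j<u\}$. As $u$ varies, these give $2N$ nested families. By the quantile transform, each family can be represented by intervals $[0,v]$ under the uniform distribution.

Let $v_0=\min\{1,2\tau+C\ell\}$ for a large constant $C$. Apply Bernstein's inequality to the number of points in $[0,v_0]$. Given that number, apply the Dvoretzky--Kiefer--Wolfowitz inequality to those points. With high probability, in all families, each interval with $v\le v_0$ has empirical mass within $\zeta=O(\sqrt{v_0\ell}+\ell)$ of $v$. Longer intervals then have empirical mass at least $v_0-\zeta$.

So every candidate $g$ has empirical error at least $\min\{l_\D(g),v_0\}-2\zeta$, and some candidate has empirical error at most $\tau+2\zeta$. The selected $g$ thus satisfies $\min\{l_\D(g),v_0\}\le\tau+4\zeta$. For large $C$, either $v_0=1$ or $v_0>\tau+4\zeta$. In both cases $l_\D(g)\le\tau+4\zeta$.
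\end{proof}

\section{Proofs for the main result}\label{app:main}
Lemma~\ref{lem:chain} has the following consequence, which we prove after the theorem.

\begin{lemma}\label{lem:gen}
Let $Z$ consist of $N\le n$ IID examples. With probability at least $1-\delta'$, every $r\in\cR$ with $\sum_Zr\le\sum_Zc$ satisfies
\[\E_\D(r-\alpha)_+\le L^\circ+O\Big(\alpha\kappa+\frac{d\Lambda/\gamma^2+\log(2/\delta')}{\alpha N}\Big).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=C_1^2$. By Lemma~\ref{lem:train}, the score $F=\Boost(Z)$ satisfies $\sum_Zr_F\le\sum_Zc$, except with probability $T\delta_0$.

The first condition on $n$ reads $n\ge(d\Lambda/\gamma^2+\log(1/\delta))/(\alpha^2\kappa)$. Under it, Lemma~\ref{lem:gen} gives, with high probability,
\begin{equation}\label{eq:pop}
\E_\D(r_F-\alpha)_+\le L^\circ+O(\alpha\kappa).
\end{equation}
The second condition reads $n\ge(d/\gamma^2+\log(1/\delta))/(\alpha\kappa)^2$. Under it, use symmetrization, \eqref{eq:rad} and the bounded differences inequality. With high probability, the empirical and population means of all functions in $\cR\cup\{c\}$ differ by $O(\alpha\kappa)$. This gives \eqref{eq:pop} again.

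By Lemma~\ref{lem:round} and $L^\circ\le2\kappa$, some threshold of $F$ has error at most $L^\circ+O(\alpha\kappa)$. Apply Lemma~\ref{lem:select} with $\tau=O(\kappa)$ and $\ell=O(\alpha^2\kappa)$ to get $l_\D(\bar h)\le L^\circ+O(\alpha\kappa)$. Since $\alpha\kappa=\eps/C_1$, a large enough $C_1$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The claim is trivial for $a\ge2$ or $a\le1/n$, so assume $1/n<a<2$. Identify functions with their vectors of values on $z_1,\dots,z_N$.

\emph{Covers.} Put $a_j=2^{1-j}$. Given $j\ge1$ and $F\in\lambda\conv(\B)$, sample $k=\lceil\lambda^2\log(8n)/a_j^2\rceil$ base hypotheses from the mixture defining $F$. By Hoeffding's inequality and a union bound, with positive probability $\lambda$ times their average is within $2a_j$ of $F$ at all $N$ points. The ramp is $1/2$-Lipschitz, and $\B$ has at most $(N+1)^d$ patterns by Sauer's lemma. So $\cR$ has an $\ell_\infty$ cover of radius $a_j$ and size $M_j$, with
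\[\log M_j=O\big(d\log^2(n)/(\gamma a_j)^2\big).\]
Let $r^j$ be the element of this cover assigned to $r$. For $j=0$, take $r^0=0$ and $M_0=1$.

\emph{The discount.} Let $J=O(\log n)$ be the first index with $a_J\le a/4$, so that $a<8a_J$. Define $I=\{i:r^J_i>3a/4\}$ and $v=(r^J-a/2)\one_I$. From $|r-r^J|\le a/4$ we get, coordinatewise,
\[(r-a)_+\le v-\tfrac a4\one_I,\qquad r\ge v+\tfrac a4\one_I.\]
The expression in the lemma is therefore at most $\langle\sigma,v\rangle-a|I|/4$.

\emph{Chaining inside $I$.} Put $v^j=(r^j-a_j-a)_+$ for $0\le j\le J$, and $v^{J+1}=v$. Then $v^0=0$. For $j\le J$ we have $(r-a)_+-2a_j\le v^j\le(r-a)_+$, so $v^j$ vanishes outside $I$. Also $0\le v-(r-a)_+\le3a/4$. Each link $v^{j+1}-v^j$ is thus supported on $I$ and has entries of magnitude at most $8a_j$.

As $r$ varies, link $j$ takes at most $M_jM_{j+1}$ values. Let $s_j=\log(2^{j+1}M_jM_{j+1}/\delta')$. By a union bound, with probability at least $1-\delta'$, every possible value $w$ of every link $j$ satisfies $\langle\sigma,w\rangle\le2\|w\|_2\sqrt{s_j}$. On this event, for all $r$,
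\[\langle\sigma,v\rangle\le\Gamma\sqrt{|I|},\qquad\text{where }\ \Gamma=16\sum_{j=0}^Ja_j\sqrt{s_j}=O\Big(\frac{\sqrt d\log^2n}\gamma+\sqrt{\log(1/\delta')}\Big).\]
Finally, $\Gamma\sqrt{|I|}-a|I|/4\le\Gamma^2/a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $Z'$ be an independent copy of $Z$. For fixed $r$, the function $g=(r-\alpha)_+$ has variance at most $2\E_\D g$. By Chebyshev's inequality, with probability at least $1/2$,
\[\sum_{Z'}g\ge N\E_\D g-2\sqrt{N\E_\D g}\ge(1-\alpha)N\E_\D g-1/\alpha.\]
Consequently, for every $s$,
\[\Pr\Big[\exists r:(1-\alpha)N\E_\D(r-\alpha)_+-\sum_Zr>s+\frac1\alpha\Big]\le2\Pr\Big[\exists r:\sum_{Z'}(r-\alpha)_+-\sum_Zr>s\Big].\]
Swap the $i$th examples of $Z$ and $Z'$ with probability $1/2$, independently for each $i$. This does not change their law. Given the $2N$ examples, the vector of membership signs satisfies the hypothesis of Lemma~\ref{lem:chain}, by Hoeffding's inequality. So the right side is at most $\delta'/2$ for some $s=O((d\Lambda/\gamma^2+\log(2/\delta'))/\alpha)$.

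By \eqref{eq:mart}, $\sum_Zc\le(1+\alpha)N\E_\D c+3\log(2/\delta')/\alpha$, except with probability $\delta'/2$. Combine the two bounds with $\E_\D c\le L^\circ+7\alpha\kappa$ and $L^\circ\le2\kappa$.
\end{proof}

\paragraph{Unknown noise level.} Without the assumption $L^*\le L$, the same proof gives error $L^\circ+O(\alpha(\kappa+L^*))$. A first run with $L=0$ therefore yields a classifier $h_0$ with error $O(L^*+\eps)$. From $O(\log(1/\delta)/\eps)$ new examples, a Chernoff bound gives a number $L'$ with $l_\D(h_0)\le L'=O(L^*+\eps)$. Run again with $L=\min\{L',1/2\}$, and apply $\Select$ to the two classifiers. If $L^*\le L$, the second run succeeds. Otherwise $h_0$ is already better than $h^*$. So, with the stated probability and after rescaling $\eps$ and $\delta$ by constants, the call bound and the first sample bound of Theorem~\ref{thm:main} hold with $\kappa=L^*+\eps$.

\section{Proofs for optimal sample complexity}\label{app:bag}
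Let $b=\Lambda\alpha\ge\alpha$. Call a run $F=\Boost(Z)$ \emph{regular} if
\begin{enumerate}[label=(\roman*),nosep]
\item $Z$ is nonempty and $\sum_Zr_F\le\sum_Zc$;
\item $\E_\D(r_F-\alpha)_+\le L^\circ+C_0b\kappa$, for a universal constant $C_0$ fixed below;
\item $\E_\D(r_F-b)_+\ge L^\circ-5b\kappa$.
\end{enumerate}
For the analysis only, let $\mathcal A(Z)$ equal $r_F$ if the run is regular, and $r_\circ$ otherwise. The function $r_\circ$ satisfies all three inequalities. So $\mathcal A(Z)$ always lies in $\cR$ and always satisfies them. Its law depends only on the multiset $Z$.

Let $\mu_Z$ be the law of the output of $\mathcal A$ on a subsample that keeps each element of $Z$ independently with probability $1/2$. For a distribution $\mu$ on $\cR$, define
\[p_\mu(z)=\E_{r\sim\mu}\min\{r(z),b\},\qquad\Psi_\mu(z)=(p_\mu(z)-\alpha)_++\E_{r\sim\mu}(r(z)-b)_+.\]
The value $\Psi_\mu(z)$ lies in $[0,2]$ and is convex in $\mu$. Write $\mu_t=\mu_{\{z_1,\dots,z_t\}}$ and $\bar\mu=\frac1{n'}\sum_{t=n'}^{n-1}\mu_t$.

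\begin{lemma}\label{lem:suffix}
With high probability, $\E_\D\Psi_{\bar\mu}\le L^\circ+O(\alpha\kappa)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bag}]
\emph{Conditions (i) and (ii) hold for all runs.} By Hoeffding's inequality, all $Z_k$ have size at least $n'/4$, except with probability $Ke^{-n'/8}$. This is at most $\delta/20$ for large $C_1$, since $n'\ge C_1^2(1+\log(1/\delta))$. Lemma~\ref{lem:train} then gives (i) for all runs, except with probability $KT\delta_0$.

Given its index set, each $Z_k$ is an IID sample. Apply Lemma~\ref{lem:gen} to each with $\delta'=\delta/20K$, and note that $\log(K/\delta)=O(\Lambda\log(1/\delta))$. The remainder in that lemma is $O(\Lambda\alpha\kappa)=O(b\kappa)$. This gives (ii) for all runs with high probability, and fixes $C_0$.

\emph{Case A: some run violates (iii).} Then $5b\kappa<L^\circ\le2\kappa$, so $b<2/5$. By Lemma~\ref{lem:round}, that run has a threshold with error at most
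\[\frac{L^\circ-5b\kappa}{1-2b}\le L^\circ-b\kappa.\]
Apply Lemma~\ref{lem:select} with $N=K$, so that $\ell=O(\Lambda\alpha^2\kappa/C_2)$. For large $C_2$, selection costs at most $b\kappa$. Hence $l_\D(h_1)\le L^\circ$.

\emph{Case B: all runs are regular.} We analyze the functions $r_k=\mathcal A(Z_k)$, obtained from the algorithm's runs, without conditioning on regularity. Fix a training sample for which Lemma~\ref{lem:suffix} holds. Then $r_1,\dots,r_K$ are IID from $\bar\mu$. Put $p=p_{\bar\mu}$ and $U=\{z:p(z)>2\alpha\}$, and define
\[G_r=(r-\alpha)\one_U+(r-b)_+\one_{U^c}.\]
Pointwise, $\E_{r\sim\bar\mu}G_r\le\Psi_{\bar\mu}$. By Lemma~\ref{lem:suffix} and (iii),
\[\alpha\D(U)\le\E_\D(p-\alpha)_+\le\E_\D\Psi_{\bar\mu}-(L^\circ-5b\kappa)=O(b\kappa).\]
Moreover, $(r-b)_+-\alpha\one_U\le G_r\le(r-\alpha)_+$. So (ii) and (iii) confine each $\E_\D G_{r_k}$ to a fixed interval of length $O(b\kappa)$. Since $K\ge\Lambda^2\log(1/\delta)$, Hoeffding's inequality gives, with high probability,
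\begin{equation}\label{eq:G}
\frac1K\sum_k\E_\D G_{r_k}\le L^\circ+O(\alpha\kappa).
\end{equation}

Let $\hat r=\frac1K\sum_kr_k$ and $\hat p=\frac1K\sum_k\min\{r_k,b\}$. Call $z$ bad if $|\hat p(z)-p(z)|>\alpha$. Each $z$ is bad with probability at most $2e^{-2K/\Lambda^2}\le2(\delta/n)^2\le\alpha\kappa\delta/20$. By Markov's inequality, the bad examples have mass at most $\alpha\kappa$ with high probability.

If $z\in U$ is not bad, then $\hat r(z)\ge\hat p(z)>\alpha$. If $z\notin U$ is not bad, then $\hat p(z)\le3\alpha$. In either case,
\[(\hat r(z)-3\alpha)_+\le\frac1K\sum_kG_{r_k}(z).\]
At bad examples, this inequality fails by at most $3$. With \eqref{eq:G}, we get $\E_\D(\hat r-3\alpha)_+\le L^\circ+O(\alpha\kappa)$. When all runs are regular, $\hat r=r_{\bar f}$. Lemma~\ref{lem:round} then gives a threshold of $\bar f$ with error at most $L^\circ+O(\alpha\kappa)$.

\emph{Combining the two.} In both cases, the last call to $\Select$ has a candidate with error at most $L^\circ+O(\alpha\kappa)$. By Lemma~\ref{lem:select}, this call adds $O(\alpha\kappa)$. A large enough $C_1$ gives \eqref{eq:goal}.
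\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suffix}]
\emph{A leave-one-out bound.} We first show that every multiset $Z=\{z_1,\dots,z_t\}$ with $t\le n$ satisfies
\begin{equation}\label{eq:loo}
\sum_{i=1}^t\Psi_{\mu_{Z^{-i}}}(z_i)\le\sum_{i=1}^tc(z_i)+O\Big(\frac d{\gamma^2\alpha}\Big),
\end{equation}
where $Z^{-i}$ omits $z_i$. Let $J=\{i:p_{\mu_{Z^{-i}}}(z_i)>\alpha\}$, which is determined by $Z$. Draw independent uniform signs $\sigma_i$, and let $r=\mathcal A(\{z_i:\sigma_i=-1\})$. Given $\sigma_i=1$, the law of $r$ is $\mu_{Z^{-i}}$. So the left side of \eqref{eq:loo} equals
\[2\,\E\Big[\sum_{i\in J,\,\sigma_i=1}r(z_i)+\sum_{i\notin J,\,\sigma_i=1}(r(z_i)-b)_+\Big]-\alpha|J|.\]
By (i), $2\E\sum_{\sigma_i=-1}r(z_i)\le\sum_ic(z_i)$. After we subtract this expected training loss, what remains is at most
\[2\,\E\sup_{r\in\cR}\sum_{i\in J}\sigma_ir(z_i)-\alpha|J|+2\,\E\sup_{r\in\cR}\Big[\sum_{i\notin J,\,\sigma_i=1}(r(z_i)-b)_+-\sum_{i\notin J,\,\sigma_i=-1}r(z_i)\Big].\]
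By \eqref{eq:rad}, the first two terms total at most $O(\sqrt{d|J|}/\gamma)-\alpha|J|\le O(d/\gamma^2\alpha)$. Integrating the tail bound of Lemma~\ref{lem:chain} with $a=b$ bounds the last term by $O(d\Lambda/\gamma^2b)=O(d/\gamma^2\alpha)$. This proves \eqref{eq:loo}.

\emph{Suffix averaging.} For $n'<t\le n$, let $X_t=\Psi_{\mu_{t-1}}(z_t)$ and $Y_t=c(z_t)$. Let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. These $\sigma$-fields increase as $t$ decreases, and $X_t,Y_t$ are $\mathcal G_{t-1}$-measurable. Given $\mathcal G_t$, the example $z_t$ is uniform in that multiset. Hence \eqref{eq:loo} gives
\[\sum_t\E[X_t\mid\mathcal G_t]\le\sum_t\E[Y_t\mid\mathcal G_t]+O(d/\gamma^2\alpha).\]
Let $s=3\log(80/\delta)/\alpha$. By \eqref{eq:mart}, the following four bounds hold together with high probability. The first and last use the forward filtration, and the other two use the reversed one.
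\begin{align*}
(1-\alpha)\sum_t\E_\D\Psi_{\mu_{t-1}}&\le\sum_tX_t+s,&\sum_tX_t&\le(1+\alpha)\sum_t\E[X_t\mid\mathcal G_t]+s,\\
(1-\alpha)\sum_t\E[Y_t\mid\mathcal G_t]&\le\sum_tY_t+s,&\sum_tY_t&\le(1+\alpha)n'\E_\D c+s.
\end{align*}
Chain the five inequalities and divide by $n'$. By the choice of $n'$, the average of $\E_\D\Psi_{\mu_{t-1}}$ is at most $L^\circ+O(\alpha\kappa)$. Convexity of $\Psi_\mu$ in $\mu$ finishes the proof.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}
In this section $T$ denotes the booster's budget of calls.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[\rho=\max\{6\eps,\min\{L/2,1/600\}\},\qquad\beta=\frac{6\eps}\rho,\qquad T=\Big\lfloor\frac{\log(1/\rho)}{12\gamma^2\beta^2}\Big\rfloor.\]
Then $\rho\le1/600$, $\rho=\Theta(\kappa)$ and $T\ge2$, so $T=\Theta(\kappa^2\log(e/\kappa)/\gamma^2\eps^2)$. It suffices to defeat a booster that makes at most $T$ calls. Put $\Delta=\eps_0/2T$ and $k=\lceil8\Delta^{-2}\log(100T^2)\rceil$.

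\emph{The instance.} Let $\X=[M]$, where $M=\lceil C(n/\eps+1/\eps^2)\rceil$ for a large constant $C$. Independently for each $x$, draw $(y(x),h^*(x),V_1(x),\dots,V_T(x))$ from Lemma~\ref{lem:law}. Let $\D$ be uniform on the pairs $(x,y(x))$, and let $\cH=\{h^*\}$. Let $\B$ consist of $\pm h^*$ and all classifiers that differ from some $V_t$ on at most $k$ points. On $N\ge k$ points, $\B$ has at most $2+T(eN/k)^k$ patterns. So $\mathrm{VC}(\B)\le d$ for some $d=O(k)$ that does not depend on $n$.

\emph{The weak learner.} Given a dataset $(x_j,y_j)_{j\le m}$, let $q(x)=\frac1m\sum_{j:x_j=x}y_j$. Then $\|q\|_1\le1$, and $\langle q,g\rangle$ is the empirical correlation of $g$. Call $x$ heavy if $|q(x)|>1/k$. There are at most $k$ heavy points. Let $q'$ be $q$ with its heavy entries set to zero, so that $\|q'\|_2^2\le1/k$.

Write $V_{T+1}=\gamma h^*$. The weak learner finds the first $t\in[T+1]$ that maximizes
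\[\langle q',V_t\rangle-t\Delta.\]
If $t\le T$, it returns the classifier equal to $\sign(q)$ on heavy points and to $V_t$ elsewhere. If $t=T+1$, it returns whichever of $\pm h^*$ has the larger empirical correlation.

The answer $W$ always satisfies $\langle q,W\rangle\ge\gamma\langle q,h^*\rangle-\eps_0/2$. This is immediate if $t=T+1$. Otherwise, comparison with the index $T+1$ gives
\[\langle q,W\rangle=\|q-q'\|_1+\langle q',V_t\rangle\ge\|q-q'\|_1+\gamma\langle q',h^*\rangle-T\Delta\ge\gamma\langle q,h^*\rangle-\eps_0/2.\]
For some $m=O((d+\log(1/\delta_0))/\eps_0^2)$, and for any input distribution, all correlations over $\B$ are estimated to within $\eps_0/4$ with probability at least $1-\delta_0$. So Definition~\ref{def:wl} holds for every outcome of the construction.

\emph{Each call reveals at most one new function.} Consider a simulation in which call number $s$ is answered by maximizing only over $t\le s$. In it, the dataset of call $s$ is determined by the booster's coins, its training sample, and $V_1,\dots,V_{s-1}$. Condition on these and on all labels $y(x)$.

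Let $s<t\le T+1$. The variables $V_t(x)-V_s(x)$ are independent across $x$ and lie in $[-2,2]$. They have mean zero by Lemma~\ref{lem:law}(a) and the tower rule. By Hoeffding's inequality,
\[\Pr[\langle q',V_t-V_s\rangle\ge\Delta]\le e^{-k\Delta^2/8}\le\frac1{100T^2}.\]
There are at most $T^2$ pairs $(s,t)$. So with probability at least $0.99$, at every call $s$, all indices $t>s$ score strictly less than $s$. On this event, induction on $s$ shows that the real and simulated executions coincide.

\emph{The output is inaccurate.} The simulated output $g$ is determined by the coins, the training sample and $V=(V_1,\dots,V_T)$. Let $\nu(v)=\min_{a\in\{\pm1\}}\Pr[y=a\mid V=v]$. Given the data that determine $g$, the labels outside the training sample are independent, and $g$ errs at each such $x$ with probability at least $\nu(V(x))$. By Hoeffding's inequality, each of the following holds with probability at least $0.99$:
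\[l_\D(g)\ge\frac1M\sum_x\nu(V(x))-\frac nM-\frac\eps4,\qquad\frac1M\sum_x\nu(V(x))\ge\E\nu(V)-\frac\eps4,\qquad L^*\le\Pr[h\ne y]+\frac\eps4.\]
Lemma~\ref{lem:law}(c) gives $\E\nu(V)\ge\Pr[h\ne y]+3\eps$. Since $n/M\le\eps/4$, these bounds imply $l_\D(g)\ge L^*+2\eps$.

They also imply $L^*\le L$. If $\beta=1$, then $L^*=0$. Otherwise $6\eps<\rho\le L/2$, and $L^*\le\rho+\eps/4\le L$. So with probability at least $0.96$, the instance has $L^*\le L$ and the real booster has error at least $L^*+2\eps$. Averaging over the construction gives the required fixed instance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
\emph{A family of laws satisfying (a).} Let $P$ be the law of $T$ independent signs with mean $\gamma$. Given $\xi:\{\pm1\}^T\to[0,\beta]$, define functions $\pi_t$ of the first $t$ signs backward from $\pi_T=\xi$. For a prefix $v$ of length $t-1$, write $\pi^\pm=\pi_t(v,\pm1)$, and let $\pi_{t-1}(v)$ be the solution $\pi$ of
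\[\pi=\frac{1+\gamma(1-2\pi)}2\,\pi^++\frac{1-\gamma(1-2\pi)}2\,\pi^-.\]
For $\pi\in[0,1]$, the right side lies between $\pi^+$ and $\pi^-$, so there is a solution in $[0,\beta]$. The equation is linear in $\pi$, with coefficient $1+\gamma(\pi^+-\pi^-)\ge1/2$. The solution is therefore unique and continuous in $\xi$.

Let $Q$ be the law under which $V_t$ has conditional mean $\gamma(1-2\pi_{t-1})$. The displayed equation says that $\pi_t$ is a $Q$-martingale. Define the joint law as follows.
\begin{itemize}[nosep]
\item With probability $1-\rho$, set $y=h=1$ and draw $V\sim P$.
\item With probability $\rho$, set $y=-1$ and draw $V\sim Q$. Then set $h=-1$ with probability $\xi(V)$, and $h=1$ otherwise.
\end{itemize}
Since $\E[h\mid y=-1,V_1,\dots,V_{t-1}]=1-2\pi_{t-1}$, property (a) holds for every $\xi$. Also $\Pr[h\ne y]=\rho(1-\E_Q\xi)\le\rho$.

\emph{The likelihood ratio.} Let $R_t=Q(V_1,\dots,V_t)/P(V_1,\dots,V_t)$, with $R_0=1$. Direct computation gives
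\[\frac{R_t}{R_{t-1}}=1-\frac{2\gamma\pi_{t-1}V_t}{1+\gamma V_t}\le3,\qquad\E_Q\Big[\frac{R_t}{R_{t-1}}\,\Big|\,V_1,\dots,V_{t-1}\Big]=1+\frac{4\gamma^2\pi_{t-1}^2}{1-\gamma^2}\in[1,1+6\gamma^2\beta^2].\]
So $R_t$ is a nonnegative $Q$-submartingale with $\E_QR_T\le e^{6\gamma^2\beta^2T}\le\rho^{-1/2}$. Put $A=1/(12\rho)$. By Doob's inequality, for every $\xi$,
\begin{equation}\label{eq:doob}
Q\big(\max_tR_t\le A\big)\ge1-12\sqrt\rho\ge\frac12.
\end{equation}
Whenever $R_T(v)\le6A$, we have $\rho Q(v)\le P(v)/2\le(1-\rho)P(v)$. Hence every $g$ satisfies
\begin{equation}\label{eq:bayes}
\Pr[g(V)\ne y]\ge\sum_v\min\{\rho Q(v),(1-\rho)P(v)\}\ge\rho\,Q(R_T\le6A).
\end{equation}

\emph{Choosing $\xi$.} If $\beta=1$, take $\xi\equiv1$. Then $h=y$, and (c) follows from \eqref{eq:doob} and \eqref{eq:bayes}.

If $\beta<1$, let $\chi:\mathbb R\to[0,1]$ be continuous, equal to one on $(-\infty,A]$ and to zero on $[2A,\infty)$. Consider the map that sends $\xi$ to the function $v\mapsto\beta\chi(\max_tR_t(v))$, where $R_t$ is computed from $\xi$. This is a continuous map from the cube $[0,\beta]^{\{\pm1\}^T}$ to itself. By Brouwer's theorem it has a fixed point, which we take as $\xi$.

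Suppose $R_t$ reaches or exceeds $2A$ for the first time at some prefix. Then $R_t\le3R_{t-1}<6A$. The fixed point $\xi$ vanishes on all extensions of this prefix. So $\pi_s=0$ for all $s\ge t$ along those extensions, and the likelihood ratio never changes again. Thus $R_T\le6A$ everywhere, and \eqref{eq:bayes} shows that every $g$ has error at least $\rho$. On the other hand, \eqref{eq:doob} gives $\E_Q\xi\ge\beta/2$, so $\Pr[h\ne y]\le\rho-\beta\rho/2$. This proves (c).
\end{proof}

\section{Tightness of the sample complexity}\label{app:samples}
A lower bound that matches Theorem~\ref{thm:bag} up to logarithms is proved in \cite{dC25}. For completeness, we give a version of their reduction that loses only a constant. Let $\gamma\le1/2$ and $d\ge C\log(1/\gamma)$ for a large constant $C$. Let $\cH$ consist of all classifiers on $N=\lfloor d/12\gamma^2\rfloor$ points.

For nonzero $q\in\mathbb R^N$, let $E_q=\{g\in\{\pm1\}^N:\langle q,g\rangle\ge\gamma\|q\|_1\}$. Under the product law with means $2\gamma\sign(q_i)$, the variable $\langle q,g\rangle/\|q\|_1$ is at most one and has mean $2\gamma$. So $E_q$ has probability at least $\gamma$ under this law. By the Cauchy--Schwarz inequality, its uniform probability is at least $\gamma^2(1+4\gamma^2)^{-N}\ge\gamma^2e^{-d/3}=:p$.

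The sets $E_q$ are halfspaces, so they form a class of VC dimension at most $N+1$. By the $\eps$-net theorem \cite{HW}, some set $\B$ of size $O((N/p)\log(2/p))\le2^d$ meets all of them. Thus $\mathrm{VC}(\B)\le d$, and ERM over $\B$ is a $\gamma$-agnostic weak learner for $\cH$ with any positive tolerance.

This weak learner does not depend on $\D$, so any booster that uses it is an ordinary learner for $\cH$. For $\eps$ and $\delta$ below a universal constant, learning a class of VC dimension $N$ under the promise $L^*\le L$ requires $\Omega(\kappa(N+\log(1/\delta))/\eps^2)$ examples (\cite{DGL}; see the introduction of \cite{MQZ} for this form). Since $N=\Theta(d/\gamma^2)$, this matches Theorem~\ref{thm:bag}.

\end{document}
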